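\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\rb}{\mathrm{rb}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sharp Error Rates for Detecting LLM-Generated Text under Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best achievable error in distinguishing a class of human Markov sources from a language model under adaptive Huber contamination. Li, Chakraborty and Tewari located the contamination level at which detection becomes impossible, and showed that below it the error exponent is positive. We compute this exponent and its second-order correction for every class in their model. For all finite classes, and for infinite classes with nondegenerate hardest members, we determine the minimax false-negative probability at level $\alpha$ up to a constant factor. It has order $n^{-\kappa/2}\exp\{-nd-\sqrt{nV}\,\Phi^{-1}(\alpha)\}$, with explicit $d$, $V$ and $\kappa$. This gives the required text length to within a bounded number of tokens. The classical value of $\kappa$ is one, but under contamination every value in $(0,1]$ occurs. The optimum is attained by a clipped likelihood ratio with feedback, while clipping alone can lose a power of $n$. For finite classes we also find the limiting error curve across the detection boundary.
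\end{abstract}

\section{Introduction}

Text from a large language model (LLM) is often edited before a detector sees it. Editing removes evidence of machine origin, and an editor who watches the text develop can choose which evidence to remove. Knowing that detection is possible for sufficiently long texts then leaves two questions: how small can the error be at a given length, and which detector achieves it?

We work in the model of Li, Chakraborty and Tewari \cite{LCT}. Human text comes from an unknown member of a class of Markov sources. Machine text comes from a fixed Markov source, except that a fraction $\epsilon$ of each next-token distribution is chosen by an adversary who knows the past. The main theorem of \cite{LCT} gives a critical level $\epsilon_*$. No test works when $\epsilon\ge\epsilon_*$. When $\epsilon<\epsilon_*$, clipped likelihood ratios give vanishing false-positive probability and false-negative probability at most $e^{-cn}$ for some $c>0$. The best $c$ is not identified there, and the required text length is listed as open.

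We replace this bound by matching upper and lower bounds. Under the same assumptions, we determine the logarithm of the minimax false-negative probability to within $O(\log n)$. Under a regularity condition that every finite class satisfies, the remainder is $O(1)$. For finite classes we also give an approximation that is uniform in $\epsilon$, and so describes the passage from possible to impossible detection.

The main new feature is the logarithmic term. For two simple i.i.d.\ hypotheses it is $\frac12\log n$. Here it is $\frac\kappa2\log n$, where $\kappa$ is the share of the variance of the evidence that the adversary cannot control. Clipping gives the same score to all the tokens that the adversary would like to insert. These tokens, however, lead to different contexts, and some contexts reveal more about the source than others. By choosing among them the adversary can guide the total score toward the detector's threshold.

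The detector can respond with feedback of its own. We split the fluctuations of the score into two orthogonal parts, one available to the adversary and one to the detector. A single normal approximation for feedback-controlled sums then proves both the impossibility bound and the optimality of the test.

\subsection{Related Work}

\paragraph{Robust and adversarial testing.}
For independent observations, Huber \cite{Huber} and Huber and Strassen \cite{HS} showed that censored likelihood ratios are exactly minimax. Brand\~ao, Harrow, Lee and Peres \cite{BHLP} found the Stein exponent against an adaptive adversary who chooses from a fixed convex set; see \cite{MBDP} for further exponents. Saha and Ramdas \cite{SR} construct supermartingales that remain valid under adaptive contamination, and \cite{VPJ} studies robust sample complexity for i.i.d.\ sources. The closest work is \cite{LCT}. From it we take the statewise clipped score, its supermartingale property, and the use of representative human kernels. Our first-order exponent is the natural Markov analogue of \cite{BHLP}. Most of our work concerns the finer terms.

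\paragraph{Refined asymptotics.}
The three-term expansion for simple i.i.d.\ hypotheses is due to Strassen \cite{Strassen}; see also \cite{PPV,LK}. We use the standard change-of-measure converse from this literature. Watanabe and Hayashi \cite{WH} obtained the second-order term for two known Markov chains without contamination. Gaussian limits for robust tests between nearby hypotheses are classical in the independent case \cite{Rieder}.

\paragraph{Feedback and betting.}
The idea of taking more risk when behind a target and less when ahead appears in goal-reaching problems \cite{Browne}, in feedback coding \cite{WSA}, and in horizon-aware testing by betting \cite{VO,TOS,CWAR,MR}. Our feedback rule is a linearized relative of Forr\'e's rolling-horizon tilt \cite{Forre}. What we add is the orthogonal split between detector and adversary, and the exact logarithmic gain of each. The analysis uses Lindeberg's method with a recursive concentration bound, in the spirit of Bolthausen \cite{Bolthausen}.

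\section{Preliminaries}

\subsection{Source and contamination model}

Let $\mathcal X$ be a finite vocabulary and $\mathcal S=\mathcal X^K$ the set of contexts. Appending $x$ to $s$ and dropping the oldest token gives the context $T(s,x)$. The initial context $S_0$ is fixed, $S_i=T(S_{i-1},X_i)$, and $\mathcal F_i=\sigma(X_1,\dots,X_i)$. A kernel $P$ gives a distribution $p(\cdot\mid s)$ on $\mathcal X$ for each $s$, and $P^{(n)}$ is the resulting law of $X_1,\dots,X_n$.

Under the human hypothesis the text has law $P^{(n)}$ for some $P$ in a class $\mathcal P_0$. Under the machine hypothesis, given a kernel $P_1$ and $0\le\epsilon<1$, the conditional law of $X_i$ given $\mathcal F_{i-1}$ is an arbitrary history-dependent element of $\mathcal Q(S_{i-1})$, where
\[
\mathcal Q(s):=\{(1-\epsilon)p_1(\cdot\mid s)+\epsilon B: B\in\Delta(\mathcal X)\}
=\{q\in\Delta(\mathcal X):q\ge(1-\epsilon)p_1(\cdot\mid s)\}.
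\]
Here $\Delta(\mathcal X)$ is the probability simplex. We call any such law $Q$ of the text \emph{admissible}. The following assumptions are in force throughout. They are those of \cite{LCT} without aperiodicity.

\begin{assumption}
The class $\mathcal P_0$ is nonempty and compact. For each $s$, the distributions $p_1(\cdot\mid s)$ and $p(\cdot\mid s)$, $P\in\mathcal P_0$, all have the same support $\mathcal A(s)$.
\end{assumption}

\begin{assumption}
The graph on $\mathcal S$ with edges $s\to T(s,x)$, $x\in\mathcal A(s)$, is strongly connected.
\end{assumption}

Fix $P\in\mathcal P_0$. Let $M$ be the transition matrix of $(S_i)$ under $P$ and $\pi$ its stationary law. A \emph{score} is a real function $f(s,x)$ defined for $x\in\mathcal A(s)$. Write
\[
\E_sf:=\sum_xp(x\mid s)f(s,x),\qquad
\langle f,g\rangle:=\sum_s\pi(s)\E_s[fg],\qquad \|f\|^2:=\langle f,f\rangle .
\]
The \emph{mean} of $f$ is $\mu=\langle f,1\rangle$. Let $h$ solve the Poisson equation $h(s)-Mh(s)=\E_sf-\mu$ with $\pi h=0$. The \emph{martingale part} of $f$ is
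\begin{equation}\label{eq:mart}
\xi(s,x):=f(s,x)-\mu+h(T(s,x))-h(s).
\end{equation}
It satisfies $\E_s\xi=0$. The number $h(s)$ measures the excess future score from starting in context $s$.

\subsection{Testing criterion}

A test accepts the human hypothesis on an event $A_n$, which may involve independent randomization. Its worst-case errors are
\[
\alpha_n^{\rb}(A_n):=\sup_{P\in\mathcal P_0}P^{(n)}(A_n^c),\qquad
\beta_n^{\rb}(A_n):=\sup_{Q\text{ admissible}}Q(A_n).
\]
We study the minimax false-negative probability and the required text length,
\[
\beta_n^*(\alpha):=\inf\{\beta_n^{\rb}(A_n):\alpha_n^{\rb}(A_n)\le\alpha\},\qquad
n^*(\alpha,\beta):=\min\{n:\beta_n^*(\alpha)\le\beta\}.
\]
The exponent $E_{\rb}$ of \cite{LCT} is the supremum of $\liminf_n-\frac1n\log\beta_n^{\rb}(A_n)$ over sequences with $\alpha_n^{\rb}(A_n)\to0$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(\alpha)$. Unless stated otherwise, constants may depend on the sources, on $\epsilon$ and on $\alpha$, but never on $n$.

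\section{Sharp limits of robust detection}\label{sec:limits}

The critical level of \cite[Theorem~3.1]{LCT} is
\[
\epsilon_*:=1-e^{-D_0},\qquad
D_0:=\min_{P\in\mathcal P_0}\max_{s,\,x\in\mathcal A(s)}\log\frac{p_1(x\mid s)}{p(x\mid s)}.
\]
To describe the error below this level, we attach three numbers to each human kernel $P$. Put
\begin{equation}\label{eq:clip}
q^*(x\mid s):=\max\{(1-\epsilon)p_1(x\mid s),\,c(s)p(x\mid s)\},\qquad
\ell(s,x):=\log\frac{p(x\mid s)}{q^*(x\mid s)},
\end{equation}
where $c(s)$ makes $q^*(\cdot\mid s)$ sum to one, and $c(s)=0$ if $\epsilon=0$. Up to sign, $\ell=\ell_P$ is the clipped score of \cite{LCT}. Let $h$ and $\xi$ be as in \eqref{eq:mart} for $f=\ell$. The first two numbers are
\[
d(P):=\langle\ell,1\rangle=\sum_s\pi(s)D_{\mathrm{KL}}\bigl(p(\cdot\mid s)\,\|\,q^*(\cdot\mid s)\bigr),
\qquad V(P):=\|\xi\|^2 .
\]

The third describes how the adversary can perturb $q^*$. Call $x\in\mathcal A(s)$ \emph{clipped} if $c(s)p(x\mid s)>(1-\epsilon)p_1(x\mid s)$, \emph{tied} if equality holds, and \emph{unclipped} otherwise. Let $\mathcal C(s)$ be the set of clipped tokens, and define the closed convex cone
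\[
\mathcal K(s):=\{\zeta\in\mathbb R^{\mathcal A(s)}:\ \E_s\zeta=0,\ \zeta=0\text{ on unclipped tokens},\ \zeta\ge0\text{ on tied tokens}\}.
\]
For $\sigma\in\{+,-\}$, let $\zeta^\sigma(s,\cdot)$ be the projection of $\sigma\xi(s,\cdot)$ onto $\mathcal K(s)$ in $L^2(p(\cdot\mid s))$, and set
\begin{equation}\label{eq:kappa}
\eta^\sigma:=\sigma\xi-\zeta^\sigma,\qquad
\kappa(P):=\frac{\|\eta^+\|^2+\|\eta^-\|^2}{2V(P)}.
\end{equation}
Appendix~\ref{app:aux} shows that $d(P)>0$, $V(P)>0$ and $0<\kappa(P)\le1$ whenever $\epsilon<\epsilon_*$.

A given $P$ is \emph{tie-free}, meaning that no token is tied, for all but finitely many $\epsilon$. Indeed, a tie at $(s,x)$ fixes $c(s)/(1-\epsilon)$, and normalization then fixes $\epsilon$. For tie-free $P$ we have $\zeta^\pm=\pm\mathbf 1_{\mathcal C(s)}(\xi-\E_s[\xi\mid\mathcal C(s)])$. Since $\ell(s,\cdot)$ is constant on $\mathcal C(s)$, this gives
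\begin{equation}\label{eq:kappa2}
\kappa(P)=1-\frac1{V(P)}\sum_s\pi(s)\,p(\mathcal C(s)\mid s)\,
\operatorname{Var}_{p(\cdot\mid s)}\bigl(h(T(s,X))\bigm|X\in\mathcal C(s)\bigr).
\end{equation}
Thus $\kappa<1$ exactly when two tokens clipped in the same context lead to different values of $h$. In particular, $\kappa=1$ when $\epsilon=0$, and for tie-free i.i.d.\ sources.

Let $d_*:=\min_{P\in\mathcal P_0}d(P)$, and let $\mathcal M$ be the set of minimizers.

\begin{definition}\label{def:regular}
The class $\mathcal P_0$ is \emph{regular} at level $\epsilon$ if $\mathcal M$ is finite, each member of $\mathcal M$ is either isolated in $\mathcal P_0$ or tie-free, and $d(P)\ge d_*+c_0\operatorname{dist}(P,\mathcal M)^2$ on $\mathcal P_0$ for some $c_0>0$.
\end{definition}

Distances between kernels are Euclidean. A finite class is regular at every level.

\begin{theorem}\label{thm:main}
Fix $0\le\epsilon<\epsilon_*$ and $0<\alpha<1$. As $n\to\infty$, the following hold.
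\begin{enumerate}
\item For every class $\mathcal P_0$, we have $E_{\rb}=d_*$ and
\[
-\log\beta_n^*(\alpha)=\min_{P\in\mathcal P_0}\bigl\{nd(P)+z_\alpha\sqrt{nV(P)}\bigr\}+O(\log n).
\]
\item If $\mathcal P_0$ is regular, and in particular if it is finite, then
\[
-\log\beta_n^*(\alpha)=nd_*+\min_{P\in\mathcal M}\Bigl\{z_\alpha\sqrt{nV(P)}+\frac{\kappa(P)}2\log n\Bigr\}+O(1).
\]
\end{enumerate}
Both expansions are attained by deterministic tests.
\end{theorem}

The exponent does not depend on $\alpha$, so part (1) includes a strong converse. Part (2) can be inverted to give the text length.

\begin{corollary}\label{cor:length}
In the setting of Theorem~\ref{thm:main}(2), let $V$ and $\kappa$ belong to a member of $\mathcal M$ that minimizes $(z_\alpha\sqrt{V(P)},\kappa(P))$ lexicographically. As $\beta\to0$,
\[
n^*(\alpha,\beta)=\frac{\log(1/\beta)}{d_*}-z_\alpha\sqrt{\frac{V\log(1/\beta)}{d_*^3}}-\frac{\kappa}{2d_*}\log\log\frac1\beta+O(1).
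\]
\end{corollary}

These remainders depend on $\epsilon$. The next result is uniform in $\epsilon$ and covers both sides of the boundary.

\begin{theorem}\label{thm:window}
For every class, $d_*(\epsilon)\asymp(\epsilon_*-\epsilon)_+^2$ uniformly in $0\le\epsilon<1$. If $\mathcal P_0$ is finite, then for each $0<\alpha<1$,
\[
\sup_{0\le\epsilon<1}\Bigl|\beta_n^*(\alpha)-\Phi\bigl(-z_\alpha-\sqrt{2nd_*(\epsilon)}\bigr)\Bigr|\longrightarrow0 .
\]
\end{theorem}

For a finite class, the minimax error therefore rises from $0$ to $1-\alpha$ in a window of width $n^{-1/2}$ just below $\epsilon_*$. The proofs are in Appendix~\ref{app:main}.

\section{Improving clipped tests by feedback}\label{sec:feedback}

For a single human kernel, the test of \cite{LCT} accepts when $L_n:=\sum_{i\le n}\ell(S_{i-1},X_i)$ reaches a threshold. We adjust each summand according to how far the running total is from its target.

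\begin{definition}\label{def:steer}
Fix scores $f,\eta^+,\eta^-$, numbers $d$ and $V>0$, a target $t$, and $\theta_0>0$ with $\theta_0|\eta^\pm|\le\frac12$. The \emph{steered sum} with data $(f,\eta^+,\eta^-,d,V)$ starts at $\Lambda_0=0$. At step $i\le n$, with $k=n-i+1$ tokens remaining, put
\begin{gather*}
u_i=\frac{t-\Lambda_{i-1}-kd}{Vk},\qquad \sigma_i=\sgn u_i,\qquad \theta_i=\min\{|u_i|,\theta_0k^{-1/3}\},\\
\Lambda_i=\Lambda_{i-1}+f(S_{i-1},X_i)+\log\bigl(1+\theta_i\eta^{\sigma_i}(S_{i-1},X_i)\bigr).
\end{gather*}
\end{definition}

We take $\sgn0=+$. Both $\Lambda$ and $L$ are set to $-\infty$ once a token outside the support appears.

\begin{theorem}\label{thm:feedback}
Let $\mathcal P_0=\{P\}$, $0\le\epsilon<\epsilon_*$ and $0<\alpha<1$, and let $\ell,\eta^\pm,d,V,\kappa$ be those of $P$.
\begin{enumerate}
\item For sufficiently small fixed $\theta_0$, let $A_n=\{\Lambda_n\ge t\}$, where $\Lambda$ is the steered sum with data $(\ell,\eta^+,\eta^-,d,V)$. Then, uniformly in $t$,
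\[
\beta_n^{\rb}(A_n)\le e^{-t},\qquad
\alpha_n^{\rb}(A_n)=\Phi\Bigl(\frac{t-nd-\frac\kappa2\log n}{\sqrt{nV}}\Bigr)+O(n^{-1/2}).
\]
For large $n$, a suitable $t$ gives level $\alpha$ and $\beta_n^{\rb}(A_n)=O(\beta_n^*(\alpha))$.
\item Suppose that $P$ is tie-free and $\kappa<1$. Among the tests $\{L_n\ge t\}$ of level $\alpha$, the smallest value of $\beta_n^{\rb}$ has order $n^{\kappa/2}\beta_n^*(\alpha)$.
\end{enumerate}
\end{theorem}

Huber's theorem that clipping is minimax thus fails for Markov sources, and it fails by a polynomial factor. The proof is in Appendix~\ref{app:feedback}.

\section{Examples}\label{sec:examples}

\paragraph{Every coefficient occurs.}
Fix $0<\epsilon<1$, $0<\lambda<1$ and $0<r<r':=(1-\epsilon)/2$. Take $K=1$ and tokens $x=(x',x'')\in\{0,1\}^2$. Under both sources, $x'$ differs from the previous value $s'$ with probability $\lambda$, and $x''$ is drawn independently of $x'$. The human draws $x''$ from $\mathrm{Bernoulli}(r)$. The machine does the same if $s'=0$, and uses $\mathrm{Bernoulli}(1/2)$ if $s'=1$.

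If $s'=0$, then $c(s)=1$, all tokens are clipped, and $\ell=0$. If $s'=1$, then $c(s)=(1-r')/(1-r)$, $\mathcal C(s)=\{x''=0\}$, and there are no ties. In the latter case $\ell$ depends only on $x''$, with a mean $D>0$ and a variance $W>0$ that do not involve $\lambda$. Hence $d=D/2>0$, and $h(s)=Ds'/(2\lambda)$ up to an additive constant. The conditional variance of $h(T(s,X))$ is $J=D^2(1-\lambda)/(4\lambda)$. So $V=W/2+J$, and \eqref{eq:kappa2} gives
\[
\kappa=1-\frac{J/2+(1-r)J/2}{W/2+J}=\frac{W+rJ}{W+2J}.
\]
As $\lambda$ varies, $\kappa$ covers $(r/2,1)$. Since $r$ can be arbitrarily small, every $\kappa\in(0,1)$ occurs with four tokens at every positive contamination level.

\paragraph{Regularity cannot simply be dropped.}
Take $\epsilon=0$ and $\alpha=1/2$. Let $P_1$ be i.i.d.\ uniform on three tokens, and let $\mathcal P_0$ consist of the i.i.d.\ sources with $D_{\mathrm{KL}}(p\|p_1)=d_0$, for a small $d_0>0$. The formula in Theorem~\ref{thm:main}(2) would give $\beta_n^*\asymp n^{-1/2}e^{-nd_0}$. This class is a closed curve, so it contains order $n^{1/3}$ members at mutual distance greater than $2n^{-1/3}$. For each member, the empirical distribution lies within $n^{-1/3}$ of it with probability $1-o(n^{-1/2})$, by Hoeffding's inequality. These events are disjoint. The bound \eqref{eq:converse} below, with $Q=P_1^{(n)}$, applies inside each of them at the cost of a factor $1-o(1)$. Summing gives $\beta_n^*\ge c_1n^{-1/6}e^{-nd_0}$ for some $c_1>0$.

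\section{Conclusion}

Below the detection boundary of \cite{LCT}, we found the exact error exponent and its second-order correction for every human class in the model. For regular classes we determined the minimax error up to a constant factor. Its polynomial factor records how much of the evidence an adversary can control through the choice of context, and a test with feedback attains it.

Some questions remain. We do not determine the logarithmic term for irregular classes. Our constants depend on the sources, including the number of contexts, and are not made explicit. As in \cite{LCT}, the optimal test uses both the human class and the contamination level.

\appendix
\section*{Appendices}

\section{Properties of the clipped score}\label{app:aux}

By compactness, all supported probabilities of $P_1$ and of the members of $\mathcal P_0$ are at least some $m_0>0$. The kernels with supports $\mathcal A(s)$ and this lower bound form a compact convex set on which $M$ is irreducible. On that set $\pi$ and $(I-M+\mathbf 1\pi)^{-1}$ are smooth functions of $P$. Consequently $\pi$ is Lipschitz and bounded below, and the solution operator of the Poisson equation is Lipschitz and bounded. We use these facts without further comment.

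\begin{lemma}[Two families of perturbations]\label{lem:perturb}
For $P\in\mathcal P_0$ and $\sigma=\pm$, we have $\E_s\eta^\sigma=\E_s\zeta^\sigma=\E_s[\eta^\sigma\zeta^\sigma]=0$. In particular,
\begin{equation}\label{eq:pyth}
\langle\sigma\xi,\eta^\sigma\rangle=\|\eta^\sigma\|^2,\qquad
\langle\sigma\xi,\zeta^\sigma\rangle=\|\zeta^\sigma\|^2,\qquad
\|\eta^\sigma\|^2+\|\zeta^\sigma\|^2=V(P).
\end{equation}
There is $\theta_0>0$ such that, for all $0\le\theta\le\theta_0$ and all $s$,
\begin{gather}
q^*(\cdot\mid s)\bigl(1+\theta\zeta^\sigma(s,\cdot)\bigr)\in\mathcal Q(s),\label{eq:adm}\\
\sum_{x\in\mathcal A(s)}q(x)e^{\ell(s,x)}\bigl(1+\theta\eta^\sigma(s,x)\bigr)\le1\qquad\text{for all }q\in\mathcal Q(s).\label{eq:evar}
\end{gather}
One $\theta_0$ works throughout a neighborhood of any tie-free kernel.
\end{lemma}

\begin{proof}
Fix $s$ and $\sigma$, drop them from the notation, and put $a=(1-\epsilon)p_1$. Projection onto a closed convex cone (Moreau's decomposition) gives $\E_s[\eta\zeta]=0$ and $\E_s[\eta\zeta']\le0$ for all $\zeta'\in\mathcal K$. Both $\xi$ and $\zeta$ are centered, so $\eta$ is centered too. This proves \eqref{eq:pyth}.

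Since $\zeta$ vanishes on unclipped tokens, $q^*(1+\theta\zeta)=q^*+\theta cp\zeta$, which has total mass one. It equals $a$ on unclipped tokens and is at least $a$ on tied tokens. On clipped tokens $q^*>a$. So \eqref{eq:adm} holds for small $\theta$.

Let $R=e^\ell(1+\theta\eta)$, which is positive for small $\theta$ and satisfies $\sum q^*R=\E_s(1+\theta\eta)=1$. This settles \eqref{eq:evar} when $\epsilon=0$. For $\epsilon>0$, take $x$ clipped or tied and $y$ clipped. Then $\mathbf 1_x/p(x)-\mathbf 1_y/p(y)\in\mathcal K$, so $\eta(x)\le\eta(y)$. Also $e^\ell=1/c$ on clipped and tied tokens, and $e^\ell<1/c$ on unclipped ones. Hence, for small $\theta$, every clipped token maximizes $R$. The measure $q^*-a$ has mass $\epsilon$ and is carried by the clipped tokens. Therefore
\begin{equation}\label{eq:maxR}
\sum qR\le\sum aR+\epsilon\max R=\sum q^*R=1 .
\end{equation}

Finally, $\sum\max\{a,cp\}=\max_{I\subseteq\mathcal A}\{cp(I)+a(\mathcal A\setminus I)\}$. For $\epsilon>0$ this gives
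\begin{equation}\label{eq:c}
c=\min_{\emptyset\ne I\subseteq\mathcal A}\frac{1-a(\mathcal A\setminus I)}{p(I)}\ \ge\ \epsilon .
\end{equation}
Thus $c$ is Lipschitz in $P$. Near a tie-free kernel the clipped sets do not change, and the strict inequalities used above hold with a uniform margin.
\end{proof}

The case $\theta=0$ of \eqref{eq:evar} is in \cite[Appendix~B]{LCT}. With Jensen's inequality it gives
\begin{equation}\label{eq:proj}
\E_s\log(q/q^*)\le0\qquad\text{for all }q\in\mathcal Q(s),
\end{equation}
so $q^*$ minimizes $D_{\mathrm{KL}}(p\|q)$ over $\mathcal Q(s)$.

\begin{lemma}[Size of the score]\label{lem:size}
Let $\delta=\max|\ell|$. Uniformly in $P\in\mathcal P_0$ and $0\le\epsilon<1$,
\[
\delta=O(1),\qquad d(P)\asymp\delta^2,\qquad d(P)=\tfrac12\|\ell\|^2+O(\delta^3),\qquad h=O(\delta^2).
\]
Moreover, $d_*(\epsilon)\asymp(\epsilon_*-\epsilon)_+^2$.
\end{lemma}

\begin{proof}
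On the support, $q^*\ge\max\{(1-\epsilon)p_1,\epsilon p\}\ge m_0/2$, so $\delta=O(1)$. Since $\E_se^{-\ell}=1$, we have $\E_s\ell=\E_s[e^{-\ell}-1+\ell]$. This is comparable to $\E_s\ell^2$ and equals $\frac12\E_s\ell^2+O(\delta^3)$. The displayed estimates follow.

By the definition of $\epsilon_*$, some $P\in\mathcal P_0$ has $p\ge(1-\epsilon_*)p_1$ everywhere. If $\epsilon\ge\epsilon_*$, its rows lie in $\mathcal Q(s)$ and $d_*=0$. If $\epsilon<\epsilon_*$, put $\lambda=1-\epsilon/\epsilon_*$. The rows of $(1-\lambda)p+\lambda p_1$ lie in $\mathcal Q(s)$, so \eqref{eq:proj} gives $d_*=O(\lambda^2)$. Conversely, every $P\in\mathcal P_0$ has a supported pair with $p\le(1-\epsilon_*)p_1$. At that pair $|\ell|\ge\log\frac{1-\epsilon}{1-\epsilon_*}\ge\epsilon_*-\epsilon$.
\end{proof}

\begin{lemma}[Dependence on the human kernel]\label{lem:dep}
Fix $\epsilon<\epsilon_*$. The functions $d$ and $V$ are positive and Lipschitz on $\mathcal P_0$. The function $\kappa$ takes values in $(0,1]$ and is Lipschitz near each tie-free kernel. For $P,P'\in\mathcal P_0$, the mean of $\ell_{P'}$ under $P$ is $d(P)+O(|P-P'|^2)$.
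\end{lemma}

\begin{proof}
The Lipschitz claims follow from \eqref{eq:c} and \eqref{eq:kappa2}, once $V>0$ is known. Lemma~\ref{lem:size} gives $d>0$. Suppose that $\eta^+\equiv0$. Then $\xi$ vanishes on unclipped tokens, so $\sum_xq^*\xi=c(s)\E_s\xi=0$ at each $s$. Average this identity over the stationary law $\pi^*$ of the kernel $q^*$. The terms in $h$ cancel, leaving
\[
d(P)=\sum_s\pi^*(s)\sum_xq^*(x\mid s)\log\frac{p(x\mid s)}{q^*(x\mid s)}\le0,
\]
a contradiction. Thus $\|\eta^+\|>0$, and \eqref{eq:pyth} gives $V>0$ and $0<\kappa\le1$.

For the last claim, fix $s$ and take expectations under $p$. Apply Jensen's inequality and \eqref{eq:evar} with $\theta=0$ for $P'$, and then \eqref{eq:proj} for $P$:
\begin{align*}
\E_s[\ell_{P'}-\ell_P]&\le\log\sum q_P^*e^{\ell_{P'}}\le0,\\
\E_s[\ell_P-\ell_{P'}]&=D_{\mathrm{KL}}(p\|p')+\E_s\log(q^*_{P'}/q^*_P)\le D_{\mathrm{KL}}(p\|p')=O(|P-P'|^2).
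\end{align*}
Averaging over the stationary law of $P$ finishes the proof.
\end{proof}

\section{Normal approximation for steered sums}\label{app:steer}

The following lemma is the main technical step. It allows the data of the steered sum to be slightly inaccurate, so that one sum can serve a small set of human kernels.

\begin{lemma}[Steering]\label{lem:steer}
Fix $\Gamma\ge1$. Consider a steered sum of length $n$ with $|f|,|\eta^\pm|\le\Gamma$ and $V,\theta_0\in[1/\Gamma,\Gamma]$. Let $f$ have mean $\mu$ and martingale part $\xi$ under $P\in\mathcal P_0$, and put $v=\|\xi\|^2$. Suppose that $|\mu-d|\le\Gamma/n$ and that there are numbers $U^\pm$ with
\[
|v-V|+\max_s|\E_s\eta^\sigma|+\bigl|\|\eta^\sigma\|^2-U^\sigma\bigr|+\bigl|\langle\sigma\xi,\eta^\sigma\rangle-U^\sigma\bigr|\le\frac{\Gamma}{\sqrt n}\qquad(\sigma=\pm).
\]
Then, with $\gamma=(U^++U^-)/(4V)$,
\[
\Bigl|P^{(n)}(\Lambda_n\ge t)-\Phi\Bigl(\frac{nd+\gamma\log n-t}{\sqrt{nV}}\Bigr)\Bigr|\le\frac C{\sqrt n},
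\]
where $C$ depends only on $\Gamma$, $m_0$ and the support graph.
\end{lemma}

\begin{proof}
We may assume that $n$ is large, so that $v\ge1/(2\Gamma)$. Index time by the number $k$ of remaining tokens. Write $s_k=S_{n-k}$, $\E^k=\E[\,\cdot\mid\mathcal F_{n-k}]$, and
\[
Y_k=\Lambda_{n-k}+k\mu+h(s_k)-t,\qquad Z_k=Y_k/\sqrt{vk},
\]
with $h$ as in \eqref{eq:mart}. The starting value $Y_n=nd-t+O(1)$ is deterministic. The next increment is
\[
\Delta:=Y_{k-1}-Y_k=\xi+\log(1+\chi),
\]
where $\chi=\theta_i\eta^{\sigma_i}$ for $i=n-k+1$, and scores are evaluated at $(S_{i-1},X_i)$. It is bounded. Put $b(s)=\E_s\xi^2$. Since $\chi=O(k^{-1/3})$ and $\E^k\chi=O(k^{-1/3}n^{-1/2})$,
\begin{equation}\label{eq:crude}
\E^k\Delta=O(k^{-2/3}),\qquad \E^k\Delta^2=b(s_k)+O(k^{-1/3}).
\end{equation}
We first use only these bounds to control the law of $Z_k$. We then compute the effect of the feedback.

\medskip\noindent\emph{One-step expansion.}
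Let $g$ solve $g-Mg=b-v$, with $\pi g=0$. For a smooth solution $H_k(y)$ of $\partial_kH=\frac v2H''$, set
\[
\widetilde H_k=H_k(Y_k)+\tfrac12g(s_k)H_k''(Y_k).
\]
Let $R_k$ be the supremum of $|H^{(4)}|$ over times in $[k-1,k]$ and points within $\sup|\Delta|$ of $Y_k$. At those points, $H_{k-1}=H_k-\frac v2H_k''+O(R_k)$ and $H''_{k-1}=H''_k+O(R_k)$. Expand in $\Delta$ and use $\E^kg(s_{k-1})-g(s_k)=v-b(s_k)$. This gives
\begin{equation}\label{eq:onestep}
\begin{aligned}
\E^k\widetilde H_{k-1}-\widetilde H_k
={}&H_k'\,\E^k\Delta+\tfrac12H_k''\,\bigl(\E^k\Delta^2-b(s_k)\bigr)\\
&+H_k'''\,\E^k\bigl[\tfrac16\Delta^3+\tfrac12(g(s_{k-1})-v)\Delta\bigr]+O(R_k),
\end{aligned}
\end{equation}
where the derivatives are evaluated at $Y_k$.

\medskip\noindent\emph{Anti-concentration.}
We claim that
\begin{equation}\label{eq:anti}
w_k:=k^{-1/2}\sup_{a\in\mathbb R}\E\,e^{-|Y_k-a|/\sqrt{vk}}\le Cn^{-1/2}\qquad(1\le k\le n).
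\end{equation}
For smooth $\psi$, put $\|\psi\|_{(j)}=\max_{i\le j}\sup_ze^{|z|}|\psi^{(i)}(z)|$. Given $1\le m\le n$ and $a$, let
\[
H_m(y)=(vm)^{-1/2}\psi\bigl((y-a)/\sqrt{vm}\bigr),
\]
and for $k>m$ let $H_k$ be its convolution with $N(0,v(k-m))$. Then
\begin{equation}\label{eq:deriv}
|H_k^{(j)}(y)|\le C\|\psi\|_{(4)}\,k^{-(j+1)/2}e^{-|y-a|/\sqrt{vk}}\qquad(0\le j\le4).
\end{equation}
For $k\le4m$, this follows by differentiating $\psi$ and using that the Gaussian has variance at most $3vm$. For $k>4m$, differentiate the Gaussian density instead. The resulting bound is $Ck^{-(j+1)/2}e^{-|y-a|/\sqrt{vk}}\int|\psi(z)|e^{|z|/2}dz$.

By \eqref{eq:crude} and \eqref{eq:deriv}, the expected absolute values of the four terms in \eqref{eq:onestep} are at most $C\|\psi\|_{(4)}w_k$ times $k^{-7/6}$, $k^{-4/3}$, $k^{-3/2}$ and $k^{-2}$, respectively. Sum over $m<k\le n$ and remove the two endpoint terms in $g$:
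\begin{equation}\label{eq:compare}
|\E H_m(Y_m)-H_n(Y_n)|\le C\|\psi\|_{(4)}\Bigl(n^{-3/2}+\frac{w_m}m+\sum_{k=m+1}^nk^{-7/6}w_k\Bigr).
\end{equation}
Take $\psi(z)=1/\cosh z\ge e^{-|z|}$ and the supremum over $a$. We obtain
\[
w_m\le C\Bigl(n^{-1/2}+\frac{w_m}m+\sum_{k=m+1}^nk^{-7/6}w_k\Bigr).
\]
For $m\ge m_1:=\lceil2C\rceil$, absorb the middle term into the left side. Backward induction then gives
\[
w_m\le2Cn^{-1/2}\prod_{k>m}(1+2Ck^{-7/6})=O(n^{-1/2}).
\]
For $m<m_1$, we have $Y_m-Y_{m_1}=O(1)$ and so $w_m=O(w_{m_1})$. This proves \eqref{eq:anti}.

\medskip\noindent\emph{A local limit estimate.}
Put $\rho=(vn)^{-1/2}\varphi(Z_n)$ and $\psi_\sigma(z)=z^2\varphi(z)\mathbf 1\{\sigma z<0\}$. We claim that, for $\psi\in\{\varphi'',\psi_+,\psi_-\}$,
\begin{equation}\label{eq:local}
(vm)^{-1/2}\,\E\psi(Z_m)=\rho\int\psi+O\bigl(n^{-1/2}(m^{-1/12}+\sqrt{m/n})\bigr).
\end{equation}
First let $\psi$ be smooth and take $a=0$. By \eqref{eq:anti} and \eqref{eq:compare}, the left side equals
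\[
H_n(Y_n)+O\bigl(\|\psi\|_{(4)}n^{-1/2}m^{-1/6}\bigr).
\]
If $m\le n/2$, the density of $N(0,v(n-m))$ at $Y_n-z\sqrt{vm}$ is $\rho+O((1+|z|)\sqrt m/n)$. Integrating against $\psi$ gives
\[
H_n(Y_n)=\rho\int\psi+O\bigl(\|\psi\|_{(0)}\sqrt m/n\bigr).
\]
This also holds for $m>n/2$, because both terms are then $O(\|\psi\|_{(0)}n^{-1/2})$. The claim follows for $\varphi''$.

For $\psi_\sigma$, fix a smooth $\omega:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\psi(z)=z^2\varphi(z)\omega(-\sigma z/\delta)$ with $\delta=m^{-1/24}$. Then $\|\psi\|_{(0)}=O(1)$, $\|\psi\|_{(4)}=O(\delta^{-2})$ and $|\psi-\psi_\sigma|\le C\delta^2e^{-|z|}$. The estimates for smooth functions, together with \eqref{eq:anti}, give \eqref{eq:local}.

\medskip\noindent\emph{Averaging over contexts.}
For the same three functions, let $G_k=(vk)^{-3/2}\psi(Z_k)$. For bounded $r:\mathcal S\to\mathbb R$, we claim that
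\begin{equation}\label{eq:average}
\sum_{k=2}^n\E[r(s_k)G_k]=(\pi r)\,\frac{\rho\log n}v\int\psi+O(n^{-1/2}).
\end{equation}
For constant $r$, divide \eqref{eq:local} by $vm$ and sum over $m$. It remains to treat $\pi r=0$. Write $r=g_r-Mg_r$ with $g_r$ bounded. The $k$th summand is then
\[
\E[g_r(s_k)G_k-g_r(s_{k-1})G_{k-1}]+\E[g_r(s_{k-1})(G_{k-1}-G_k)].
\]
The first terms telescope to $O(w_1+n^{-3/2})$. Each $\psi$ is $C^1$, and $\psi$ and $\psi'$ have Gaussian decay, so $|G_{k-1}-G_k|\le Ck^{-2}e^{-|Z_k|}$. The second terms therefore sum to $O(\sum_kk^{-3/2}w_k)$. Both contributions are $O(n^{-1/2})$.

\medskip\noindent\emph{The gain from feedback.}
Write $z=Z_k$ and $\tau=-\sgn z$. The assumptions on $d$ and $V$ give
\[
u_i=-\frac{Y_k+O(1)}{Vk}=-\frac z{\sqrt{vk}}+O\Bigl(\frac{1+|z|}k\Bigr).
\]
Also $0\le|u_i|-\theta_i\le u_i^2k^{1/3}/\theta_0$, and the map $u\mapsto|u|\eta^{\sgn u}$ is Lipschitz. Hence
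\[
\chi=\frac{|z|}{\sqrt{vk}}\,\eta^\tau+O\Bigl(\frac{(1+|z|)^2}{k^{2/3}}\Bigr),\qquad
\chi=O\Bigl(\frac{1+|z|}{\sqrt k}\Bigr),\qquad
\E^k\chi=O\Bigl(\frac{1+|z|}{\sqrt{kn}}\Bigr).
\]
Expanding $\log(1+\chi)$ now sharpens \eqref{eq:crude} to
\begin{align*}
\E^k\Delta&=-\frac{z^2}{2vk}\E_{s_k}(\eta^\tau)^2+O\bigl((1+|z|)^3(k^{-7/6}+(kn)^{-1/2})\bigr),\\
\E^k\Delta^2-b(s_k)&=\frac{2|z|}{\sqrt{vk}}\E_{s_k}[\xi\eta^\tau]+O\bigl((1+|z|)^2k^{-2/3}\bigr).
\end{align*}
Apply \eqref{eq:onestep} to $H_k(y)=\Phi(y/\sqrt{vk})$. Its first three derivatives at $Y_k$ are $(vk)^{-1/2}\varphi(z)$, $-(vk)^{-1}z\varphi(z)$ and $(vk)^{-3/2}\varphi''(z)$. Define
\[
r_\sigma(s)=\E_s\bigl[\sigma\xi\eta^\sigma-\tfrac12(\eta^\sigma)^2\bigr],\qquad
r_0(s)=\E_s\bigl[\tfrac16\xi^3+\tfrac12(g\circ T)\xi\bigr].
\]
Using $-z|z|=\tau z^2$, we find for $k\ge2$ that
\begin{align*}
\E^k\widetilde H_{k-1}-\widetilde H_k
={}&(vk)^{-3/2}\Bigl[\sum_{\sigma=\pm}r_\sigma(s_k)\psi_\sigma(z)+r_0(s_k)\varphi''(z)\Bigr]\\
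&+O\bigl(e^{-|z|}(k^{-5/3}+k^{-1}n^{-1/2})\bigr).
\end{align*}
By \eqref{eq:anti}, the expected error is $O(n^{-1/2}(k^{-7/6}+(kn)^{-1/2}))$, which sums to $O(n^{-1/2})$. We have $\pi r_\sigma=U^\sigma/2+O(n^{-1/2})$, $\int\psi_\sigma=\frac12$ and $\int\varphi''=0$. The endpoint terms in $g$ are $O(w_1+n^{-1})$. Summing over $k$ with \eqref{eq:average} therefore yields
\[
\E\Phi(Z_1)=\Phi(Z_n)+\rho\gamma\log n+O(n^{-1/2})
=\Phi\Bigl(\frac{Y_n+\gamma\log n}{\sqrt{vn}}\Bigr)+O(n^{-1/2}).
\]
Since $Y_1=\Lambda_n-t+O(1)$, we have $|\Phi(Z_1)-\mathbf 1\{\Lambda_n\ge t\}|\le Ce^{-|Z_1|}$. This has expectation $O(n^{-1/2})$ by \eqref{eq:anti}. Finally, replacing $Y_n$ by $nd-t$ and $v$ by $V$ costs $O(n^{-1/2})$, because $\varphi(z)$ and $z\varphi(z)$ are bounded.
\end{proof}

\section{Proofs for Section~\ref{sec:limits}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Write
\[
\Psi_n^0(P)=nd(P)+z_\alpha\sqrt{nV(P)},\qquad \Psi_n(P)=\Psi_n^0(P)+\tfrac12\kappa(P)\log n .
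\]
By Lemma~\ref{lem:dep} and compactness, $V$ is bounded away from zero and infinity on $\mathcal P_0$. Throughout, $n$ is sufficiently large.

\begin{proof}[Lower bounds on $\beta_n^*$]
Fix $P\in\mathcal P_0$. Form the steered sum with data $(-\ell,\zeta^-,\zeta^+,-d(P),V(P))$, with $\theta_0$ small enough for Lemma~\ref{lem:perturb}. Let $Q$ be the law with conditional probabilities
\[
q^*(x\mid S_{i-1})\bigl(1+\theta_i\zeta^{-\sigma_i}(S_{i-1},x)\bigr).
\]
It is admissible by \eqref{eq:adm}, and $dQ/dP^{(n)}=e^{\Lambda_n}$. The martingale part of $-\ell$ is $-\xi$. By \eqref{eq:pyth}, Lemma~\ref{lem:steer} applies with $U^\sigma=\|\zeta^{-\sigma}\|^2$, and so with $\gamma=(1-\kappa(P))/2$. Choose
\[
t=-\Psi_n^0(P)+\gamma\log n-C_1 .
\]
For a large constant $C_1$, the lemma gives $P^{(n)}(\Lambda_n\ge t)\ge\alpha+n^{-1/2}$. Every test of level $\alpha$, randomized or not, therefore satisfies
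\begin{equation}\label{eq:converse}
Q(A_n)\ge e^tP^{(n)}(A_n\cap\{\Lambda_n\ge t\})\ge e^tn^{-1/2}=e^{-\Psi_n(P)-C_1}.
\end{equation}
Applying this to the finitely many $P\in\mathcal M$ proves one direction of part (2).

For part (1), repeat the argument with both steering directions equal to zero and $\theta_0=1$. Then $\gamma=0$ and the constants are uniform in $P$. This gives $-\log\beta_n^*(\alpha)\le\min_P\Psi_n^0(P)+\frac12\log n+O(1)$.
\end{proof}

\begin{proof}[Upper bounds on $\beta_n^*$]
View kernels as points of $\mathbb R^N$, where $N=|\mathcal S||\mathcal X|$. Partition $\mathcal P_0$ into \emph{cells}, according to a grid of cubes of side $n^{-1/2}$ and the \emph{layer} $j=\lfloor n(d(P)-d_*)\rfloor$. Choose a representative $P'$ in each nonempty cell.

For part (2), choose $\delta_0>0$ as follows. Within distance $\delta_0$ of an isolated minimizer there is no other member of $\mathcal P_0$. Within distance $\delta_0$ of each remaining minimizer, all kernels are tie-free, $\kappa$ is Lipschitz, and one $\theta_0$ works in Lemma~\ref{lem:perturb}. Take the smallest of the finitely many values of $\theta_0$. Call a representative \emph{active} if it is within $\delta_0$ of $\mathcal M$. For part (1), no representative is active.

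For an active $P'$, form the steered sum $\Lambda^{P'}$ with the data $(\ell,\eta^+,\eta^-,d,V)$ of $P'$, and put $\kappa'=\kappa(P')$. For any other $P'$, replace $\eta^\pm$ by zero and put $\kappa'=0$. The targets and the test are
\[
t(P')=\Psi_n^0(P')+\tfrac12\kappa'\log n-C_1,\qquad
A_n=\bigcup_{P'}\{\Lambda_n^{P'}\ge t(P')\}.
\]

\emph{False positives.} Let $P$ lie in the cell of $P'$. Then $|P-P'|=O(n^{-1/2})$ and $|d(P)-d(P')|\le1/n$. By Lemma~\ref{lem:dep}, the mean of $\ell_{P'}$ under $P$ is $d(P')+O(1/n)$. Let $U^\sigma$ be the squared norm under $P'$ of the direction used. The remaining discrepancies in Lemma~\ref{lem:steer} vanish at $P=P'$ by Lemma~\ref{lem:perturb}, and they are Lipschitz in $P$. So that lemma applies with a uniform $\Gamma$ and with $\gamma=\kappa'/2$. For large $C_1$ it gives
\[
P^{(n)}(A_n)\ge\Phi\bigl(-z_\alpha+C_1/\sqrt{nV(P')}\bigr)-Cn^{-1/2}\ge1-\alpha .
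\]

\emph{False negatives.} By \eqref{eq:evar}, $\exp(\Lambda_i^{P'})$ is a nonnegative supermartingale under every admissible law. Markov's inequality gives
\begin{equation}\label{eq:union}
\beta_n^{\rb}(A_n)\le\sum_{P'}e^{-t(P')}.
\end{equation}
There are $O(n^{1+N/2})$ cells, which proves the expansion in part (1).

Now suppose that $\mathcal P_0$ is regular. Layer $j$ lies within distance $C\sqrt{(j+1)/n}$ of $\mathcal M$, so it contains $O((j+1)^{N/2})$ cells. Let $P'$ be a representative in this layer and $P^*$ a nearest minimizer. We have $|\kappa'-\kappa(P^*)|\le C|P'-P^*|$. For active $P'$ this is the Lipschitz property, and for the others it holds because $|P'-P^*|\ge\delta_0$. Since $\sqrt V$ is also Lipschitz,
\[
t(P')\ge\Psi_n(P^*)+j-C\sqrt{j+1}-C_1 .
\]
The series $\sum_j(j+1)^{N/2}e^{-j+C\sqrt{j+1}}$ converges. Hence \eqref{eq:union} is $O(\exp\{-\min_{P\in\mathcal M}\Psi_n(P)\})$, which completes part (2).

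\emph{The exponent.} Part (1) gives $-\frac1n\log\beta_n^*(\alpha)\to d_*$ for each $\alpha$. A sequence with vanishing false-positive probability eventually has level $\frac12$, so $E_{\rb}\le d_*$. Letting $\alpha$ decrease to zero sufficiently slowly gives $E_{\rb}\ge d_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
For large $n$, the chosen kernel $P$ attains the minimum in part (2). Common support gives $\beta_n^*(\alpha)>0$ for each $n$, so $-\log\beta_n^*(\alpha)=\Psi_n(P)+O(1)$ for all $n\ge1$. Substituting the stated expression for $n$ gives $\Psi_n(P)=\log(1/\beta)+O(1)$. The derivative of $\Psi_n(P)$ in $n$ tends to $d_*>0$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}

\begin{proof}
The first claim is in Lemma~\ref{lem:size}. For the second, by passing to subsequences, it suffices to treat levels $\epsilon_n$ along which $\sqrt{2nd(P)}\to\lambda_P\in[0,\infty]$ for every $P\in\mathcal P_0$. We must show that $\beta_n^*(\alpha)\to\max_P\Phi(-z_\alpha-\lambda_P)$.

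First let $\mathcal P_0=\{P\}$ and $\lambda=\lambda_P$. Let $Q^*$ be the admissible law with kernel $q^*$, so that $dQ^*/dP^{(n)}=e^{-L_n}$. By Lemma~\ref{lem:size},
\[
L_n=nd+\sum_{i\le n}\xi(S_{i-1},X_i)+O(d),\qquad \xi=\ell+O(d)=O(\sqrt d).
\]

\emph{The extreme cases.} If $\lambda=\infty$, accept when $L_n\ge nd/2$. The false-positive probability is $O(1/(nd))$ by Chebyshev's inequality. The false-negative probability is at most $e^{-nd/2}$ by \eqref{eq:evar}. If $\lambda=0$, then $D_{\mathrm{KL}}(P^{(n)}\|Q^*)\to0$, so Pinsker's inequality gives $\beta_n^*\ge1-\alpha-o(1)$. A test that ignores the text attains $1-\alpha$.

\emph{Lower bound for $0<\lambda<\infty$.} Now $\ell=O(n^{-1/2})$ and $n\|\ell\|^2\to\lambda^2$. Under $P$, the empirical frequencies of the pairs $(S_{i-1},X_i)$ converge to their stationary values. Hence both $\sum_i\ell(S_{i-1},X_i)^2$ and $\sum_i\E_{S_{i-1}}\xi^2$ tend to $\lambda^2$ in probability. A martingale array with uniformly vanishing increments, whose conditional variances sum in probability to $\lambda^2$, converges in law to $N(0,\lambda^2)$ \cite[Corollary~3.1]{HH}. Thus $L_n\Rightarrow N(\lambda^2/2,\lambda^2)$. Every test of level $\alpha$ satisfies, for each $t$,
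\[
Q^*(A_n)\ge\E_P\min\{e^{-L_n},e^{-t}\}-\alpha e^{-t}.
\]
At $t=\lambda^2/2+\lambda z_\alpha$, the right side tends to $\Phi(-z_\alpha-\lambda)$.

\emph{Upper bound for $0<\lambda<\infty$.} Put $D_i=e^{\ell(S_{i-1},X_i)}-1$, with $D_i=0$ for tokens outside the support. Then $D_i=O(n^{-1/2})$. Since $\max_xe^{\ell(s,x)}\ge1$, the bound \eqref{eq:maxR} with $\theta=0$ gives $\E_Q[D_i\mid\mathcal F_{i-1}]\le0$ for every admissible $Q$. Fix $\rho>0$, set $t=\lambda^2+\lambda z_\alpha-\rho$, and define
\[
A_n=\Bigl\{\sum_iD_i\ge t,\ \Bigl|\sum_iD_i^2-\lambda^2\Bigr|\le\rho^3\Bigr\}.
\]
Under $P$, we have $\sum D_i^2\to\lambda^2$ in probability and $\sum D_i\Rightarrow N(\lambda^2,\lambda^2)$. So this test eventually has level $\alpha$.

Under an admissible $Q$, consider
\[
y_i=\rho-t+\sum_{j\le i}D_j,\qquad \tau_i=\lambda^2+2\rho^3-\sum_{j\le i}D_j^2,\qquad F_i=\Phi(y_i/\sqrt{\tau_i}),
\]
stopped when $\tau_i$ first falls below $\rho^3$. The function $F(\tau,y)=\Phi(y/\sqrt\tau)$ satisfies $\partial_\tau F=\frac12\partial_y^2F$. The second-order terms in its Taylor expansion therefore cancel, and each increment is $(\partial_yF)D_i+O_\rho(n^{-3/2})$. Since $\partial_yF\ge0$, we get $\E_QF_n\le F_0+o(1)$ uniformly in $Q$. On $A_n$ the process is never stopped, $y_n\ge\rho$ and $\tau_n\le3\rho^3$. Hence
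\[
\limsup_n\beta_n^{\rb}(A_n)\le
\frac{\Phi\bigl((\rho-t)/\sqrt{\lambda^2+2\rho^3}\bigr)}{\Phi\bigl((3\rho)^{-1/2}\bigr)}.
\]
The right side tends to $\Phi(-z_\alpha-\lambda)$ as $\rho\to0$.

\emph{Finite classes.} The lower bound follows from the bounds for the individual kernels. For the upper bound, fix $\alpha'<\alpha$. Use the empirical transition frequencies of the first $\lfloor\sqrt n\rfloor$ tokens to select a nearest kernel $\widehat P\in\mathcal P_0$. Under each human kernel this choice is correct with probability tending to one. Apply an asymptotically optimal level-$\alpha'$ test for $\widehat P$ to the remaining tokens, starting from the current context. The result for one kernel holds for each of the finitely many starting contexts, and the conditional law of the remainder under an admissible law is admissible. The combined test thus eventually has level $\alpha$, and its false-negative probability is at most $\max_P\Phi(-z_{\alpha'}-\lambda_P)+o(1)$. Let $\alpha'\uparrow\alpha$.
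\end{proof}

\section{Proofs for Section~\ref{sec:feedback}}\label{app:feedback}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}(1)]
The bound $e^{-t}$ follows from \eqref{eq:evar} and Markov's inequality. By \eqref{eq:pyth}, Lemma~\ref{lem:steer} applies with $\gamma=\kappa/2$ and gives the false-positive probability. Take $t=\Psi_n(P)-C_1$ and compare with \eqref{eq:converse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}(2)]
By Theorem~\ref{thm:main}(2), the claimed order is $e^{-\Psi_n^0(P)}$. Apply Lemma~\ref{lem:steer} with $f=\ell$ and zero steering directions. For large $C_1$, the threshold $\Psi_n^0(P)-C_1$ has level $\alpha$, and \eqref{eq:evar} gives the upper bound. The same lemma shows that every threshold of level $\alpha$ is at most $t:=\Psi_n^0(P)+C_1$. It remains to find an admissible $Q$ for which $Q(L_n\ge t)$ is at least a constant times $e^{-t}$.

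Since $P$ is tie-free and $\kappa<1$, the score $\zeta:=\zeta^+=-\zeta^-$ has $\E_{s_*}\zeta^2>0$ at some context $s_*$. For a constant $R$ chosen below, put
\[
Y_i=nd-t-R+\sum_{j\le i}\xi(S_{j-1},X_j).
\]
Let $Q$ have conditional probabilities $q^*(1-\theta_0\sgn(Y_{i-1})\zeta)$, where $\theta_0|\zeta|\le\frac12$ and \eqref{eq:adm} holds. Then $Q$ is admissible. The measure $\widetilde P=e^{L_n}Q$ is a probability law, with conditional probabilities $p(1-\theta_0\sgn(Y_{i-1})\zeta)\ge p/2$. Under it,
\[
\widetilde\E[Y_i-Y_{i-1}\mid\mathcal F_{i-1}]=-\theta_0\sgn(Y_{i-1})\,\E_{S_{i-1}}\zeta^2 .
\]

Let $m=|\mathcal S|$. In any block of $m$ steps, some token is drawn from context $s_*$ with conditional probability at least $(m_0/2)^m$. If $|Y_i|>m\max|\xi|$, the sign of $Y$ is constant over the next block. In that case
\[
\widetilde\E\bigl[|Y_{i+m}|-|Y_i|\bigm|\mathcal F_i\bigr]\le-\theta_0(m_0/2)^m\,\E_{s_*}\zeta^2<0 .
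\]
The increments are bounded. A Taylor expansion of the exponential therefore gives $\nu>0$, $\varrho<1$ and $C$, all independent of $n$ and $R$, such that for every value of $Y_i$,
\[
\widetilde\E\bigl[e^{\nu|Y_{i+m}|}\bigm|\mathcal F_i\bigr]\le\varrho\,e^{\nu|Y_i|}+C .
\]
Iterate this bound and use $Y_0=O(\sqrt n)$. We find that $\limsup_n\widetilde\E e^{\nu|Y_n|}$ is bounded independently of $R$. So there is $R_0$, independent of $R$, with $\widetilde P(|Y_n|\le R_0)\ge\frac12$ for all large $n$.

Now take $R=R_0+2\max|h|$. Since $L_n=t+R+Y_n+h(S_0)-h(S_n)$, the event $|Y_n|\le R_0$ implies $t\le L_n\le t+2R$. Consequently
\[
Q(L_n\ge t)=\widetilde\E\bigl[e^{-L_n};L_n\ge t\bigr]\ge\tfrac12e^{-t-2R}.\qedhere
\]
\end{proof}

\end{document}
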